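# How Much of a Markov Chain Do Its Loop Lengths Determine?

Claude

*Autonomous unpublished manuscript*

## Abstract

The loop estimator of Dai and Walter evaluates a state of a Markov reward process from the path segments between visits to that state. They call it semi-model-based because the mean lengths of these loops do not determine the transition matrix. We ask what the *distributions* of the lengths determine. Call two chains on $S$ states *twins* if their loop lengths have the same law at every state. On every strongly connected transition graph with self-loops, almost every chain has at most $4^{(S-1)^2}$ twins, and the expected loop discounts at $S-1$ discount factors already determine all the laws. The order of the exponent is correct: on an open set of dense, rapidly mixing chains there are at least $2^{(S-1)(S-2)/2}$ twins, of which $2^{\Omega(S^2)}$ lie a constant distance apart. However, if one off-diagonal entry is known, for example one impossible transition, then almost every chain with that entry is determined uniquely.

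## 1 Introduction

Policy evaluation methods are usually classified by whether they estimate the underlying transition matrix. The loop estimator (Dai and Walter 2021) is hard to place. It cuts a sample path at the visits to a state $s$ and keeps two averages over the resulting loops. One is the discounted reward of a loop. The other is $\gamma^I$, where $I$ is the length of the loop, and it depends on the transitions alone.

Dai and Walter observe that the mean loop lengths form only the diagonal of the matrix of expected hitting times, so they do not determine the model. The estimator, however, averages $\gamma^I$, and varying $\gamma$ reveals the entire law of $I$. A parameter count suggests that this matters. With $S-1$ discount factors at each of $S$ states we obtain $S(S-1)$ numbers, exactly the number of free parameters in a transition matrix.

We therefore ask how many chains share the same loop length laws. We first translate the question into one about eigenvectors (Section 3). Second, we bound the number of such chains from above (Theorem 4.3) and below (Theorem 4.5). Third, we show that one known transition probability removes the ambiguity (Theorem 4.9). We close with an exact four-state example (Section 5) and the questions that remain (Section 6).

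We make two main contributions:

- Outside a null set, loop lengths determine the chain up to a finite list, whose largest possible size is $2^{\Theta(S^2)}$.
- Given one off-diagonal entry, the loop discounts identify almost every chain with that entry, at the parametric rate and without any rewards.

Proofs are in Appendix A. Appendix B shows that the hypotheses of the finiteness theorem cannot be dropped.

## 2 Related works

Benjamini et al. (2006) ask what the return times to one vertex reveal about a graph. Radulescu et al. (2023) recover special sparse models from a single phase-type distribution, and Xiang et al. (2024) identify certain classes of generators from hitting times at selected states. We allow dense, nonreversible chains, and our upper bound does not assume that the transition graph is known.

The closest probabilistic work is by Pemmasani (2026), who shows that the stationary joint law of the occupation times generically determines a chain up to time reversal. That law fixes all principal minors, so a theorem of Loewy (1986) applies. Loop length laws fix only the characteristic polynomials of the matrix and of its $S$ principal submatrices of order $S-1$. We show that these weaker data still leave finitely many chains, but that the number can rise from two to $2^{\Theta(S^2)}$.

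Our problem reduces to inverting the relative gain array $V\mapsto V\circ V^{-\top}$, whose range was studied by Johnson and Shapiro (1986) and, in order three, by Boix et al. (2025). Bondal and Zhdanovskiy (2015) describe its fibers as critical points of a potential and note that some are infinite. We use their description in (3). For unitary $V$, the problem is to recover a matrix from the moduli of its entries. Auberson, Martin, and Mennessier (1991) found moduli shared by $2^{(S^2-3S)/2}$ inequivalent symmetric unitary matrices. Theorem 4.5 has the same count up to a factor of two, but for positive stochastic matrices and with estimates uniform in $S$.

Two proof ideas are borrowed. Critical points can escape to infinity only if the data satisfy an integer relation, a principle from likelihood geometry (Sattelberger and van der Veer 2023). Generic uniqueness can be proved by comparing tangent spaces, as Connelly (2005) does for rigid frameworks.

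## 3 Preliminaries

### 3.1 Markov chains and loops

Let $n=S-1\ge1$ and label the states $0,\dots,n$. A *chain* is a stochastic matrix $P$. As in Dai and Walter (2021), $H_s^+$ is the first return time to $s$, and $\tau_s=\max_{s'}\mathbb E_{s'}[H_s^+]$. Given mean rewards $\bar r$, the values are $v=(I-\gamma P)^{-1}\bar r$.

The *expected loop discount* is $\alpha_\gamma(s)=\mathbb E_s[\gamma^{H_s^+}]$, with $\gamma^\infty=0$. Let $\chi$ be the characteristic polynomial of $P$, and $\chi_s$ that of $P$ with row and column $s$ deleted. The loop Bellman equation for a unit reward at $s$, together with Cramer's rule, gives
$$\frac1{1-\alpha_\gamma(s)}=\sum_{t\ge0}\gamma^t(P^t)_{ss}=\frac{z\,\chi_s(z)}{\chi(z)},\qquad z=1/\gamma. \tag{1}$$

### 3.2 Problem statement

**Definition 3.1 (Twins).** Two chains are *twins* if, for every $s$, the return time $H_s^+$ from $s$ has the same law in both.

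By (1), $P$ and $P'$ are twins exactly when $P^t$ and $P'^t$ have the same diagonal for all $t$. An irreducible chain is a twin of itself and of its time reversal. We want to count the twins of a given chain.

**Assumption 3.1.** The directed graph $G$ on the states is strongly connected and has a self-loop at every state.

Let $\Delta_G$ be the polytope of chains supported on $G$. For $S\ge3$, fixed states $a\ne b$ and $c\in[0,1)$, let $\Delta^c$ be the polytope of all chains with $P_{ab}=c$. "Almost every" refers to Lebesgue measure on the polytope in question.

**Remark 3.1.** The visit times of all states on a common clock would reveal the path. Our question concerns the separate laws, which are what the loop averages estimate.

### 3.3 Spectral weights

For an invertible complex matrix $V$ with inverse $W$, put
$$\Phi(V)_{sj}=V_{sj}W_{js}.$$
The rows and columns of $\Phi(V)$ sum to one. Rescaling rows or columns of $V$ leaves $\Phi(V)$ unchanged.

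If $A=V\Lambda V^{-1}$ has distinct eigenvalues, with $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_n)$, we call $U=\Phi(V)$ its *spectral weights*. They satisfy
$$(A^t)_{ss}=\sum_jU_{sj}\lambda_j^t,\qquad U_{sj}=\chi_s(\lambda_j)/\chi'(\lambda_j). \tag{2}$$
For a chain we take $\lambda_0=1$, so that $U_{s0}=\pi_s$ is the stationary probability of $s$. When $V$ has no zero entry, Jacobi's formula reads
$$d\log\det V=\sum_{s,j}\Phi(V)_{sj}\,d\log V_{sj}. \tag{3}$$

Let $\mathcal X$ be the set of invertible complex matrices with no zero entry whose row $0$ and column $0$ consist of ones. It is Zariski open in $\mathbb C^{n^2}$.

**Lemma 3.1.** *Suppose a chain $P$ has distinct eigenvalues and its weights $U$ have no zero entry. Then every twin of $P$ equals $V\Lambda V^{-1}$ for a unique $V\in\mathcal X$, and $\Phi(V)=U$.*

Indeed, the powers of twins have equal traces, so twins have equal spectra. By (2) and the invertibility of the Vandermonde matrix, they have equal weights. Their eigenvectors thus have no zero entry. The eigenvector for $\lambda_0$ is constant, and the others can be rescaled to put $V$ in $\mathcal X$.

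## 4 Main results

### 4.1 Finitely many twins

The parameter count does not prove finiteness. Nor would a statement about generic dense chains cover sparse ones, which form a null set. We use an explicit criterion.

**Definition 4.1 (Nonresonance).** An integer matrix $N$ is *trivial* if $N_{sj}=a_s+b_j$ for some vectors $a,b$. A matrix with distinct eigenvalues is *nonresonant* if $\sum_{s,j}N_{sj}U_{sj}\notin\mathbb Z$ for every nontrivial integer matrix $N$.

In particular, the weights of a nonresonant matrix are all nonzero.

**Lemma 4.1.** *A nonresonant chain has at most $4^{n^2}$ twins.*

**Lemma 4.2.** *Under Assumption 3.1, almost every $P\in\Delta_G$ is nonresonant.*

Together these give the upper bound.

**Theorem 4.3 (Finitely many twins).** *Under Assumption 3.1, almost every $P\in\Delta_G$ has at most $4^{(S-1)^2}$ twins, counting those not supported on $G$.*

Finitely many loop discounts carry the same information as the full laws.

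**Theorem 4.4 (Number of discount factors).** *Fix distinct $\gamma_1,\dots,\gamma_{S-1}\in(0,1)$ and write $\boldsymbol\alpha(P)=(\alpha_{\gamma_l}(s))_{l,s}$. For almost every $P$ in $\Delta_G$ (under Assumption 3.1) or in $\Delta^c$, every chain $P'$ with $\boldsymbol\alpha(P')=\boldsymbol\alpha(P)$ is a twin of $P$. With fewer discount factors, almost every chain on the complete graph shares its loop discounts with a continuum of chains.*

### 4.2 Exponentially many twins

Time reversal turns around the net flow between all pairs of states at once. Our construction, roughly speaking, turns it around separately for each pair in $\{1,\dots,n\}$.

**Theorem 4.5 (Exponentially many twins).** *There are absolute constants $\varepsilon_0,C>0$ with the following property. Let $n\ge2$, $0<\varepsilon\le\varepsilon_0$ and $\frac14<\mu_1<\dots<\mu_n<\frac34$. There is a nonempty open set of chains, each of which has a twin $P^{\mathcal E}$ for every set $\mathcal E$ of unordered pairs in $\{1,\dots,n\}$. These $2^{\binom n2}$ twins are distinct, and for $i\neq j$ in $\{1,\dots,n\}$,*
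$$\Big|\frac n\varepsilon P^{\mathcal E}_{ij}-\mu_j\Big|\le C\varepsilon\ \text{ if }\{i,j\}\in\mathcal E,\qquad \Big|\frac n\varepsilon P^{\mathcal E}_{ij}-\mu_i\Big|\le C\varepsilon\ \text{ otherwise.}$$
*Moreover, every entry of $P^{\mathcal E}$ is at least $\varepsilon/(5n)$, every entry of its column $0$ is at least $1/5$, and $\pi_i\ge\varepsilon/(2n)$.*

Since $\varepsilon$ need not shrink with $S$, these chains mix in $O(1)$ steps and have $\max_s\tau_s=O(S)$. Many of the twins are also far apart.

**Corollary 4.6 (Separated twins).** *For $S\ge3$, every chain in some nonempty open set has $2^{\Omega(S^2)}$ twins, any two of which satisfy $\sum_{s,s'}\pi_s|P'_{ss'}-P''_{ss'}|=\Omega(1)$.*

The ambiguity matters for policy evaluation.

**Proposition 4.7 (Twins have different values).** *Let $P$ be nonresonant and let $s$ be any state. For almost every $(\gamma,\bar r)$, the twins of $P$ give pairwise distinct values $v(s)$.*

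### 4.3 One known transition

The spectral weights, together with one row of the eigenvector matrix, generically determine all its other rows.

**Lemma 4.8.** *Let $n\ge2$ and $\varphi(V)=(\Phi(V)_{sj})_{s,j\ge1}$. There is a nonempty Zariski open $\mathcal X^\circ\subset\mathcal X$ such that, for every $V\in\mathcal X^\circ$:*

1. *$\Phi(V)$ has no zero entry, and $\varphi(V)$ is a regular value of $\varphi:\mathcal X\to\mathbb C^{n^2}$.*
2. *If $V'\in\mathcal X$ has $\Phi(V')=\Phi(V)$ and the same row $1$ as $V$, then $V'=V$.*

For fixed $V$, a known transition probability is a linear equation in the eigenvalues, and its coefficients encode such a row. This leads to uniqueness.

**Theorem 4.9 (One entry suffices).** *Let $S\ge3$, $a\ne b$ and $c\in[0,1)$. Almost every chain with $P_{ab}=c$ has no other twin with $P_{ab}=c$.*

The case $c=0$ says that knowing a single impossible transition is enough.

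To estimate the chain, let $\hat{\boldsymbol\alpha}$ collect the averages of $\gamma_l^{I}$ over the first $m$ loops at each state. Let $\hat P$ minimize $\|\boldsymbol\alpha(P')-\hat{\boldsymbol\alpha}\|$ over $P'\in\Delta^c$. Here and below, $\|\cdot\|$ is the largest absolute entry.

**Corollary 4.10 (Rate of convergence).** *For almost every $P\in\Delta^c$ there is $\kappa<\infty$, depending on $P$ and the discount factors, such that with probability at least $1-\delta$,*
$$\|\hat P-P\|\le\kappa\sqrt{\frac{\log(2S^2/\delta)}{m}}.$$

Dai and Walter show that $m$ visits to $s$ take $O(m\tau_s\log(m/\delta))$ steps with probability at least $1-\delta$. Over a single path of length $T$, the error is therefore $\widetilde O\big(\kappa\sqrt{\max_s\tau_s/T}\big)$.

## 5 An example

For a positive chain on three states, the loop laws fix all principal minors, and the only twins are the chain and its time reversal (Pemmasani 2026, Corollary 3.7). Four states allow more. Consider
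$$P=\frac1{100}\begin{pmatrix}54&2&17&27\\20&60&10&10\\32&16&36&16\\40&20&20&20\end{pmatrix},\qquad P'=\frac1{100}\begin{pmatrix}54&5&14&27\\16&60&16&8\\36&10&36&18\\40&20&20&20\end{pmatrix}.$$
Both have eigenvalues $1$ and $(\lambda_1,\lambda_2,\lambda_3)=(\frac12,\frac15,0)$. In both, the $t$-step return probability is $\frac15+\frac45\lambda_i^t$ at state $i\ge1$, and $\frac25+\frac15\sum_{i\ge1}\lambda_i^t$ at state $0$. So they are twins.

Time reversal preserves the product $P_{01}P_{10}$, and this product is twice as large in $P'$. Thus $P'$ is not the reversal of $P$. With a unit reward at state $1$, their values at state $0$ differ by $\frac1{10}\big((1-\gamma/2)^{-1}-(1-\gamma/5)^{-1}\big)$.

## 6 Discussions

Our results make the description "semi-model-based" quantitative. With fewer than $S-1$ discount factors, the loop discounts of a generic dense chain leave a continuum of models. With $S-1$ they leave a finite list, and further discount factors do not shorten it. Selecting the true model from this list can take $\Theta(S^2)$ bits, even at constant accuracy.

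Three questions remain. The logarithm to base two of the largest generic twin count lies between $(\frac12-o(1))S^2$ and $2S^2$, and we do not know the constant. Theorem 4.9 treats chains that are generic apart from one entry, and we have not classified the sparse graphs on which uniqueness holds. Finally, we give neither a bound on $\kappa$ nor an efficient way to compute $\hat P$.

## A Detailed proofs

### A.1 Proof of Lemma 4.1

By Lemma 3.1, it suffices to bound the size of $\mathcal F=\{V\in\mathcal X:\Phi(V)=U\}$.

Suppose $\mathcal F$ is infinite. Then it contains an irreducible algebraic curve. On the smooth projective model of this curve, the entries $V_{sj}$ and $\det V$ are nonzero meromorphic functions. Some entry is nonconstant, so it has a pole at some point $p$.

Let $N_{sj}$ be the order of $V_{sj}$ at $p$. The matrix $N$ is nonzero and vanishes on row $0$ and column $0$, so it is nontrivial. Along the curve, (3) holds with the constant coefficients $U_{sj}$. Taking residues at $p$ gives
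$$\sum_{s,j}U_{sj}N_{sj}=\operatorname{ord}_p\det V\in\mathbb Z.$$
This contradicts nonresonance, so $\mathcal F$ is finite.

Now fix $V_{s0}=V_{0j}=1$, $W_{0s}=U_{s0}$ and $W_{j0}=U_{0j}$. The points of $\mathcal F$ correspond bijectively to the solutions of
$$VW=I,\qquad V_{sj}W_{js}=U_{sj}$$
in the remaining $2n^2$ unknowns. By Bézout's inequality (Heintz 1983), a finite set defined by polynomials of degree at most two in $k$ variables has at most $2^k$ points. Hence $|\mathcal F|\le4^{n^2}$. ∎

### A.2 Proof of Lemma 4.2

Let $\mathcal L$ be the set of complex matrices supported on $G$ with distinct eigenvalues. It is the complement of a hypersurface in a linear space, so it is connected. Let $\widetilde{\mathcal L}$ be its covering space of pairs consisting of a matrix and an ordering of its eigenvalues.

*Step 1: $\widetilde{\mathcal L}$ is connected.* For a permutation $\sigma$, let $\mathcal D_\sigma\subset\widetilde{\mathcal L}$ consist of the matrices $\operatorname{diag}(d)$ with the ordering $\lambda_j=d_{\sigma(j)}$. Each $\mathcal D_\sigma$ is connected, and every component of $\widetilde{\mathcal L}$ contains one of them. The transpositions along edges of $G$ generate all permutations. So it suffices, for each edge $s\to s'$ with $s\ne s'$, to find a closed path in $\mathcal L$ from a diagonal matrix that exchanges the eigenvalues $d_s,d_{s'}$ and fixes the others.

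Choose a simple directed cycle $\mathcal C$ through this edge. Set $d_s=\eta$ and $d_{s'}=-\eta$, and fix distinct nonzero values for the other $d_x$. Give the edge $s\to s'$ weight $w=0$, and raise the weights of the other edges of $\mathcal C$ from $0$ to $1$. This leaves the eigenvalues unchanged. For general $w$, the characteristic polynomial is now
$$\big[(z^2-\eta^2)h(z)-w\big]\prod_{x\notin\mathcal C}(z-d_x),\qquad h(z)=\prod_{x\in\mathcal C\setminus\{s,s'\}}(z-d_x).$$

Let $w=\eta^2h(0)(e^{i\theta}-1)$ for $0\le\theta\le2\pi$. As $\eta\to0$, uniformly in $\theta$, two roots equal $\eta(\pm e^{i\theta/2}+o(1))$ and the others equal $d_x+o(1)$. For small $\eta$, the roots stay distinct and exactly the first two are exchanged. Lowering the edge weights back to zero closes the path.

*Step 2: resonance is a null condition.* For nontrivial $N$, the function $f_N=\sum N_{sj}U_{sj}$ is holomorphic on $\widetilde{\mathcal L}$ by (2). On $\mathcal D_\sigma$ it equals $\sum_jN_{\sigma(j)j}$. If it were constant, comparing permutations that differ by a transposition would give $N_{sj}+N_{s'j'}=N_{sj'}+N_{s'j}$ for all indices. Then $N$ would be trivial.

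So $f_N$ is nonconstant, and by Step 1 it is nonconstant on every open set. Each equation $f_N=k\in\mathbb Z$ therefore holds only on a null set of real matrices. There are countably many such equations, so almost every real matrix supported on $G$ is nonresonant.

*Step 3: stochastic matrices.* Let $P$ range over the relative interior of $\Delta_G$, $\rho$ over the positive reals, and $D$ over the positive diagonal matrices with $D_{00}=1$. By the Perron–Frobenius theorem, $(P,\rho,D)\mapsto\rho DPD^{-1}$ is a diffeomorphism onto the nonnegative matrices with support exactly $G$. The image is nonresonant if and only if $P$ is. Fubini's theorem finishes the proof. ∎

### A.3 Proof of Theorem 4.4

Put $z_l=1/\gamma_l$ and write $\chi=(z-1)f$, where $f$ is monic of degree $n$. By (1), $\boldsymbol\alpha(P)$ determines each $\chi_s(z_l)/\chi(z_l)$. Since $\sum_s\chi_s=\chi'$, it also determines $c_l=f'(z_l)/f(z_l)$. The equations
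$$f'(z_l)=c_lf(z_l),\qquad l=1,\dots,n, \tag{4}$$
form a square linear system for the lower coefficients of $f$. Its determinant is a rational function on the matrices with unit row sums.

We claim that this determinant is nonzero when all eigenvalues equal one. In that case $c_l=n/(z_l-1)$. If a polynomial $p$ of degree below $n$ solves the homogeneous system, then $(z-1)p'-np$ has degree below $n$ and $n$ roots, so it vanishes. Expanding $p$ in powers of $z-1$ gives $p=0$.

Both families contain such a matrix in their affine hull. For $\Delta_G$ take $I$. For $\Delta^c$ take $I+c\,e_a(e_b-e_k)^\top$ with $k\notin\{a,b\}$. Thus (4) has a unique solution for almost every $P$.

For such $P$, any chain with the same loop discounts has the same $\chi$, and hence the same values $\chi_s(z_l)$. These values determine the monic polynomial $\chi_s$ of degree $n$. By (1), the chain is a twin.

With fewer discount factors, the loop discounts define a rational map from a space of dimension $S(S-1)$ to one of dimension at most $S(S-2)$. Its rank is maximal on an open set of full measure. There the constant rank theorem gives fibers of dimension at least $S$. ∎

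### A.4 Proofs of Theorem 4.5 and Corollary 4.6

All implicit constants in this proof are absolute, and $i,j\in\{1,\dots,n\}$.

*Step 1: coordinates.* Put $\eta=\varepsilon/n$. Let $x=(q,y)\in\mathbb C^{n^2}$, where $q\in\mathbb C^n$ and $y$ is an $n\times n$ matrix with zero diagonal. Define $B=\eta(y+\mathbf 1q^\top)$, $K=(I+B)^{-1}$, and
$$V=\begin{pmatrix}1&-\eta q^\top\\ \mathbf 1&I+\eta y\end{pmatrix},\qquad\text{so that}\qquad V^{-1}=\begin{pmatrix}1-\eta q^\top K\mathbf 1&\eta q^\top K\\-K\mathbf 1&K\end{pmatrix}. \tag{5}$$
For $\|x\|\le3$, the entries of $B^t$ are at most $6\eta(6\varepsilon)^{t-1}$ in absolute value. Hence, entrywise,
$$K=I-B+O(\varepsilon\eta). \tag{6}$$

Let $U=\Phi(V)$. Define $F(x)\in\mathbb C^{n^2}$ by
$$F_i=U_{i0}/\eta=(q^\top K)_i,\qquad F_{ij}=-U_{ij}/\eta^2=-y_{ij}K_{ji}/\eta\quad(i\ne j).$$
The unit row and column sums recover $U$ from $F$. By (6), $\|F-F^0\|=O(\varepsilon)$ on $\|x\|\le3$, where
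$$F^0_i=q_i,\qquad F^0_{ij}=y_{ij}(y_{ji}+q_i).$$
Applying Cauchy's estimate along complex lines, we obtain an absolute constant $C_1$ such that, for $\|x\|\le2$ and all $h$,
$$\|(F-F^0)(x)\|\le C_1\varepsilon,\qquad\|D(F-F^0)(x)h\|\le C_1\varepsilon\|h\|. \tag{7}$$

*Step 2: many solutions with the same weights.* Let $x^{\mathcal E}$ have $q=\mathbf 1$, with $y_{ij}=-1$ for $\{i,j\}\in\mathcal E$ and $y_{ij}=0$ otherwise. Then $F^0(x^{\mathcal E})=u^*:=(\mathbf 1,0)$ for every $\mathcal E$. The derivative $L=DF^0(x^{\mathcal E})$ is given by
$$dF^0_i=dq_i,\qquad dF^0_{ij}=\begin{cases}-dy_{ji}-dq_i&\text{if }\{i,j\}\in\mathcal E,\\ dy_{ij}&\text{otherwise.}\end{cases}$$
Thus $\|L^{-1}h\|\le2\|h\|$. Also, $\|(DF^0(x)-L)h\|\le4\|x-x^{\mathcal E}\|\,\|h\|$.

Fix a real $u$ with $\|u-u^*\|<\varepsilon$ and put $r=4(C_1+1)\varepsilon$. Consider the map $x\mapsto x-L^{-1}(F(x)-u)$ on the real ball of radius $r$ about $x^{\mathcal E}$. By (7), it moves the center by at most $r/2$. Its Lipschitz constant is at most $2(4r+C_1\varepsilon)$, which is at most $\frac12$ for small $\varepsilon_0$.

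It therefore has a fixed point $x^{\mathcal E}(u)$, continuous in $u$, and $F(x^{\mathcal E}(u))=u$. The balls for different $\mathcal E$ are disjoint. The resulting matrices $V^{\mathcal E}$ all have the same weights.

*Step 3: the matrices are stochastic.* Let $M=\operatorname{diag}(\mu)$ and $P^{\mathcal E}=I-V^{\mathcal E}\operatorname{diag}(0,\mu)(V^{\mathcal E})^{-1}$. Its rows sum to one because column $0$ of $V^{\mathcal E}$ is constant. By (5) and (6),
$$\begin{aligned}
P^{\mathcal E}_{00}&=1-\eta q^\top MK\mathbf 1=1-O(\varepsilon),\\
P^{\mathcal E}_{0j}&=\eta(q^\top MK)_j=\eta(\mu_j+O(\varepsilon)),\\
P^{\mathcal E}_{i0}&=((I+\eta y)MK\mathbf 1)_i=\mu_i+O(\varepsilon),\\
P^{\mathcal E}_{ii}&=1-((I+\eta y)MK)_{ii}=1-\mu_i+O(\varepsilon),\\
P^{\mathcal E}_{ij}&=-((I+\eta y)MK)_{ij}=\eta\big(\mu_i(y_{ij}+q_j)-\mu_jy_{ij}+O(\varepsilon)\big)\quad(i\ne j).
\end{aligned}$$
Substituting $(q,y)=x^{\mathcal E}+O(\varepsilon)$ gives all the stated bounds on the entries, including positivity. Also $\pi_i=\eta u_i\ge\eta/2$.

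By (2), these chains are twins. They are distinct because their eigenvalues are simple and the unit diagonal in (5) fixes the scale of each eigenvector.

*Step 4: openness.* Let $u$ vary over its open ball, and let $\mu$ vary over increasing vectors within distance less than $\varepsilon$ of the given one. This affects only the constants. The map $(u,\mu)\mapsto P^\emptyset$ is continuous. It is injective because $P^\emptyset$ determines its eigenvalues and weights. Its domain has dimension $n^2+n=S(S-1)$, so its image is open by invariance of domain. This proves the theorem.

For the corollary, fix a small absolute $\varepsilon$. Take $\mu_i<\frac13$ for $i\le n/2$ and $\mu_i>\frac23$ otherwise. There are $\lfloor n^2/4\rfloor$ pairs between these two groups. If $\mathcal E$ and $\mathcal E'$ disagree on such a pair, then $|P^{\mathcal E}_{ij}-P^{\mathcal E'}_{ij}|\ge\eta/4$. The Gilbert–Varshamov bound supplies $2^{\Omega(n^2)}$ sets, any two of which disagree on at least a quarter of these pairs. The corresponding twins are at distance $\Omega(n^2\eta^2)=\Omega(1)$. ∎

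### A.5 Proof of Proposition 4.7

The twin corresponding to $V\in\mathcal X$ has
$$v(s)=\sum_{j,k}\frac{\bar r_k}{1-\gamma\lambda_j}\,U_{kj}\frac{V_{sj}}{V_{kj}}.$$
The functions $\bar r_k/(1-\gamma\lambda_j)$ of $(\gamma,\bar r)$ are linearly independent, and $U_{kj}\ne0$. So if two twins give the same function, they have the same ratios $V_{sj}/V_{kj}$. Since row $0$ consists of ones, they have the same $V$.

Distinct twins thus give distinct rational functions, which agree only on a null set. By Lemma 4.1, there are finitely many pairs to consider. ∎

### A.6 Proof of Lemma 4.8

Write tangent vectors to $\mathcal X$ as $\xi=(dV_{sj}/V_{sj})_{s,j\ge1}$, with rows $\xi_s\in\mathbb C^n$. Then $d\varphi=J\xi$ for a square matrix $J=J(V)$. By (3), $J$ is the Hessian of $\log\det V$ in logarithmic coordinates, so it is symmetric. Put
$$\mathcal T(V)=\{\xi:(J\xi)_s=0\text{ for all }s\ge2\}.$$
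Along a vector in $\mathcal T(V)$, the rows $2,\dots,n$ of $U=\Phi(V)$ are stationary. This includes their entries in column $0$, by the row sums.

*Step 1: a rank condition.* We show that, on a nonempty Zariski open set, $J$ is invertible and
$$\dim\{\xi\in\mathcal T(V):\xi_1=\xi_k\}\le1\qquad\text{for every }k\ge2. \tag{8}$$
These are lower bounds on ranks, so one example suffices.

Use the coordinates (5), rescaling columns to land in $\mathcal X$, at the point where all coordinates of $x$ equal one. There
$$dF^0_i=dq_i,\qquad dF^0_{ij}=2\,dy_{ij}+dy_{ji}+dq_i.$$
This map is invertible. By (7), so is $DF$ for small $\varepsilon$. Hence $x$ is a local coordinate system on $\mathcal X$, and $J$ is invertible.

The condition $\xi_1=\xi_k$ says that the ratios $V_{kj}/V_{1j}$ are stationary. At our point, the space in (8) is therefore defined by
$$dF_i=dF_{ij}=0\quad(i\ge2,\ j\ne i),\qquad dy_{k1}=dy_{1k}=0,\qquad dy_{1j}=dy_{kj}\quad(j\ne1,k).$$
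Replace $F$ by $F^0$. We obtain, in turn, $dq_i=0$ for $i\ge2$, then $dy_{ij}=0$ for $i,j\ge2$, then $dy_{1j}=0$, and then $dy_{i1}=0$. Only $dq_1$ is free. A small perturbation cannot increase the dimension of a kernel, so (7) gives (8) for small $\varepsilon$.

*Step 2: the generic set.* By Step 1, $\varphi$ is dominant. Let $\Psi(V)=(\varphi(V),(V_{1j})_{j\ge1})$, and let $\mathcal Y$ be the Zariski closure of its image. It is irreducible of dimension $n^2$.

The critical values of $\varphi$ lie in a proper algebraic subset of $\mathbb C^{n^2}$, and the singular points of $\mathcal Y$ lie in a proper algebraic subset of $\mathcal Y$. Each entry of $U$ is a nonconstant affine function of $\varphi$. We can therefore choose a nonempty Zariski open $\mathcal X^\circ$ on which conclusion 1 and (8) hold and $\Psi(V)$ is a smooth point of $\mathcal Y$.

*Step 3: comparing tangent spaces.* Let $V\in\mathcal X^\circ$ and $\Psi(V')=\Psi(V)$. Since $\varphi(V)$ is a regular value, both $J=J(V)$ and $J'=J(V')$ are invertible. The images of $d\Psi$ at $V$ and $V'$ thus have dimension $n^2$, and both equal the tangent space of $\mathcal Y$ at $\Psi(V)$.

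Computed at $V$, this space is the graph of $w\mapsto(V_{1j}(J^{-1}w)_{1j})_j$. So $J^{-1}$ and $J'^{-1}$ agree in the rows indexed by $(1,1),\dots,(1,n)$. By symmetry, they agree in those columns too. These columns span $\mathcal T(V)$ and $\mathcal T(V')$ respectively, so the two are the same $n$-dimensional space $\mathcal T$.

*Step 4: recovering row $k\ge2$.* Put $b_j=U_{kj}V_{1j}/V_{kj}$ for $j\ge1$. The identity $(VV^{-1})_{1k}=0$ and its derivative along $\mathcal T$ give
$$\sum_{j\ge1}b_j=-U_{k0},\qquad\sum_{j\ge1}b_j(\xi_{1j}-\xi_{kj})=0\quad\text{for all }\xi\in\mathcal T.$$
The vector $b'$ formed from $V'$ satisfies the same equations. By (8), the vectors $\xi_1-\xi_k$ span a space of dimension at least $n-1$, so $b$ and $b'$ are proportional. They have the same nonzero sum, so they are equal. Hence $V'_{kj}=V_{kj}$ for all $j$. ∎

### A.7 Proof of Theorem 4.9

Relabel the states so that $(a,b)=(1,0)$. For $V\in\mathcal X$ and $\lambda\in\mathbb C^n$, let $\Theta(V,\lambda)=V\operatorname{diag}(1,\lambda)V^{-1}$. Its rows sum to one. Since $(VV^{-1})_{10}=0$,
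$$\Theta(V,\lambda)_{10}=\sum_{j\ge1}V_{1j}U_{0j}(\lambda_j-1),\qquad\sum_{j\ge1}V_{1j}U_{0j}=-U_{00}. \tag{9}$$
Let $\mathcal H_V$ be the set of $\lambda$ for which this entry equals $c$.

Fix $V\in\mathcal X^\circ$. By (9), $\mathcal H_V$ is a hyperplane whose $n\ge2$ coefficients are nonzero and have a nonzero sum. It is therefore none of the hyperplanes $\lambda_j=1$ or $\lambda_j=\lambda_l$.

Next, let $V'\in\mathcal X$ satisfy $V'\ne V$ and $\Phi(V')=\Phi(V)$. There are finitely many such $V'$, because $\varphi(V)$ is a regular value. If $\mathcal H_{V'}=\mathcal H_V$, the two coefficient vectors in (9) would be proportional with the same nonzero sum, hence equal. Then $V'$ and $V$ would share row $1$, contrary to Lemma 4.8. So $\mathcal H_{V'}\ne\mathcal H_V$.

Let $\mathcal Z$ consist of the pairs $(V,\lambda)$ with $V\in\mathcal X^\circ$ and $\lambda\in\mathcal H_V$ such that $1,\lambda_1,\dots,\lambda_n$ are distinct and $\lambda$ lies in none of these $\mathcal H_{V'}$. This set is constructible. Over each $V$ it is a hyperplane with finitely many proper affine subspaces removed, so $\dim\mathcal Z=n^2+n-1$.

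The map $\Theta$ is at most $n!$-to-one on $\mathcal Z$. It maps $\mathcal Z$ into the complex affine space of matrices with unit row sums and $(1,0)$ entry $c$, which also has dimension $n^2+n-1$. By Chevalley's theorem, $\Theta(\mathcal Z)$ contains the complement of a proper algebraic subset of that space. The polytope $\Delta^c$ has nonempty interior among the real points of the space, so almost every $P\in\Delta^c$ equals $\Theta(V,\lambda)$ for some $(V,\lambda)\in\mathcal Z$.

By Lemma 3.1, a twin of such a $P$ in $\Delta^c$ is $\Theta(V',\lambda)$ with $\Phi(V')=\Phi(V)$ and $\lambda\in\mathcal H_{V'}$. The definition of $\mathcal Z$ forces $V'=V$. ∎

### A.8 Proof of Corollary 4.10

Take an irreducible $P=\Theta(V,\lambda)$ as in A.7 for which (4) is nonsingular. This covers almost every $P\in\Delta^c$.

Near $\boldsymbol\alpha(P)$, each of the following steps is smooth: solve (4) for $\chi$, interpolate the $\chi_s$, take the simple roots of $\chi$, compute $U$ by (2), and apply the local inverse of $\varphi$ at $V$. Together with $\Theta$, they recover any chain $P'$ near $P$ from $\boldsymbol\alpha(P')$. Hence, for some $\kappa_0$,
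$$\|P'-P\|\le\kappa_0\|\boldsymbol\alpha(P')-\boldsymbol\alpha(P)\| \tag{10}$$
in a neighborhood of $P$. On the compact remainder of $\Delta^c$, the continuous function $\|\boldsymbol\alpha(P')-\boldsymbol\alpha(P)\|$ is positive by Theorems 4.4 and 4.9. After enlarging $\kappa_0$, (10) holds on all of $\Delta^c$.

The loops at each state are independent and identically distributed. Hoeffding's inequality and a union bound give, with probability at least $1-\delta$,
$$\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha(P)\|\le\sqrt{\frac{\log(2S^2/\delta)}{2m}}.$$
By the definition of $\hat P$, we have $\|\boldsymbol\alpha(\hat P)-\boldsymbol\alpha(P)\|\le2\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha(P)\|$. Applying (10) proves the claim with $\kappa=\sqrt2\,\kappa_0$. ∎

## B Additional results

### B.1 Exceptional chains

Theorem 4.3 does not hold for every chain. For $S\ge4$ and $|\theta|\le1/S$, let
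$$P_\theta=\tfrac1S\mathbf 1\mathbf 1^\top+\theta(e_0-e_1)(e_2-e_3)^\top.$$
Every diagonal entry is $1/S$, and $P_\theta^t=\frac1S\mathbf 1\mathbf 1^\top$ for $t\ge2$. These chains form a continuum of twins.

### B.2 Graphs without self-loops

Strong connectivity alone does not suffice. Chains on the complete bipartite graph with parts of sizes $2$ and $8$ have $22$ free parameters. Write them as $P=\left(\begin{smallmatrix}0&A\\B&0\end{smallmatrix}\right)$, where $AB$ is a $2\times2$ stochastic matrix.

Return probabilities at odd times vanish. By the Cayley–Hamilton theorem, those at positive even times satisfy a second-order recurrence determined by $\operatorname{tr}(AB)$. All loop laws are thus determined by $21$ polynomials, namely $\operatorname{tr}(AB)$ and the diagonal entries of $P^2$ and $P^4$. By the constant rank theorem, almost every such chain has a continuum of twins.
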